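\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\newcommand{\DD}{\mathcal{D}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\Pz}{\mathbb{P}_0}
\newcommand{\tr}[1]{\operatorname{Tr}\left(#1\right)}
\newcommand{\trr}[1]{\operatorname{Tr}^2\left(#1\right)}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\brho}{\overline{\rho}}
\newcommand{\blambda}{\overline{\lambda}}
\newcommand{\bp}{\overline{p}}
\newcommand{\bF}{\overline{\boldsymbol{F}}}
\DeclareMathOperator{\Div}{div}

\begin{document}

\title{Bayesian asymptotics for quantum state tomography\\
by one integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In quantum state tomography, the likelihood often peaks at a state of low rank, where the boundary of the state space need not be smooth. Six and Rouchon showed that the Bayesian mean and variance of any observable still have explicit expansions, with remainders $O(1/N)$ and $O(1/N^2)$ in the sample size $N$. We give a short self-contained proof of their theorem. It combines a convexity inequality with one integration by parts, along a flow that preserves the state space. It uses no local chart and no Gaussian integral, treats all ranks at once, and needs less regularity of the prior.
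\end{abstract}

\section{Introduction}

Suppose that a parameter $p$ in a compact domain $\DD$ has prior density $\Pz$ and log-likelihood $Nf(p)$, where $N$ measures the amount of data. The Bayesian estimate of a quantity $g(p)$ is then a ratio of two Laplace integrals,
$$
\frac{\int_\DD g(p)\,e^{Nf(p)}\,\Pz(p)\,\mathrm dp}{\int_\DD e^{Nf(p)}\,\Pz(p)\,\mathrm dp}.
$$
For large $N$ one would like to read this estimate, and its error bar, from the derivatives of $f$ at its maximum. This is classical when the maximum is non-degenerate and lies inside $\DD$ or on a smooth piece of the boundary~\cite[chapter 8]{BH}. In quantum state tomography, $\DD$ is the set of density matrices. Its boundary is singular at every state with two or more zero eigenvalues, and the maximum may well be such a state.

A variance formula covering this situation was proposed in~\cite{SixPRA} and proved by Six and Rouchon~\cite[theorem 3]{SR}. They first expand Laplace integrals on a half-space, by the Morse lemma and repeated integrations by parts. They reduce tomography to that case by an exponential chart and a polar change of variables on a cone of non-negative matrices. Finally they translate the resulting coefficient back into matrix form.

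We know of no other proof of this theorem. Related work on boundary maxima proceeds by rescaling. Bochkina and Green~\cite{BG} find the limiting posterior law under coordinate-wise constraints, and Brunel~\cite{Brunel} finds it under finitely many smooth convex constraints. These are limit theorems, which do not give the remainders sought here. Ievlev~\cite{Ievlev} develops a general Laplace method near stratified sets, for which adapted coordinates and a limiting model must be supplied in each application.

Our argument is closer to the use of Stein's identity~\cite{Stein} for posterior expansions by Woodroofe~\cite{Woodroofe} and Weng~\cite{Weng}, and to the moment estimates of Dehaene and Barthelm\'e~\cite{DB} for log-concave laws on the line. Integration by parts on the cone of positive matrices is also familiar from the Stein--Haff identity~\cite{Haff}. What we add is the choice of direction. The maps $\rho\mapsto M\rho M^\dag/\tr{M\rho M^\dag}$ with $M$ invertible, well known in likelihood maximization~\cite{RHKL}, send $\DD$ onto itself. Integrating by parts along them therefore produces no boundary term, however singular the boundary is. Moreover, differentiating $f$ along them produces exactly the operator in the variance formula.

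The paper has two parts. Section~\ref{sec:general} proves two elementary facts about Laplace integrals on a convex body (lemmas~\ref{lem:conc} and~\ref{lem:ibp}). Section~\ref{sec:tomo} states the theorem of Six and Rouchon (theorem~\ref{thm:main}) and deduces it from these facts. No result of the works cited is used in the proofs.

\section{Laplace's integral on a convex body}\label{sec:general}

Let $\DD\subset\mathbb R^n$ be compact and convex, with non-empty interior. All polynomials below are real. Let $L$ be a polynomial such that $0\le L\le1$ on $\DD$ and $L(\bp)=1$ for some $\bp\in\DD$. Assume that $u=-\log L:\DD\to[0,+\infty]$ is convex. For $N>0$ put
$$
\av{g}=\frac{\int_\DD g\,L^N\,\mathrm dp}{\int_\DD L^N\,\mathrm dp}.
$$
The first lemma is a crude form of a standard property of log-concave densities (see~\cite{FMW} for sharp bounds).

\begin{lem}\label{lem:conc}
We have $\av{u}=O(1/N)$ and $\av{u^2}=O(1/N^2)$.
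\end{lem}

\begin{proof}
The map $p\mapsto(p+\bp)/2$ sends $\DD$ into itself, and $u((p+\bp)/2)\le u(p)/2$. Hence
$$
\int_\DD e^{-Nu(p)}\,\mathrm dp\ \ge\ 2^{-n}\int_\DD e^{-Nu((p+\bp)/2)}\,\mathrm dp\ \ge\ 2^{-n}\int_\DD e^{-Nu(p)/2}\,\mathrm dp .
$$
This says that $\av{e^{Nu/2}}\le2^n$, and so $\av{(Nu/2)^k}\le2^nk!$ for $k=1,2$.
\end{proof}

The second lemma is an identity of Stein's type. We write $\partial_v$ for the derivative along a vector or a vector field $v$.

\begin{lem}\label{lem:ibp}
Let $(t,p)\mapsto\Phi_t(p)$ be smooth near $\{0\}\times\DD$. Assume that $\Phi_0$ is the identity and that each $\Phi_t$ maps $\DD$ bijectively onto itself. Set $v=\left.\frac{\partial\Phi_t}{\partial t}\right|_{t=0}$ and $w=-\partial_vL$. Then, for every polynomial $\phi$,
\begin{equation}\label{eq:ibp}
\av{w\phi}=\frac{1}{N+1}\av{L\,(\partial_v\phi+\phi\Div v)}.
\end{equation}
\end{lem}

\begin{proof}
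The function $g=\phi\,|L|^{N+1}$ is $C^1$. For small $t$, a change of variables gives $\int_\DD(g\circ\Phi_t)\det(D\Phi_t)\,\mathrm dp=\int_\DD g\,\mathrm dp$. The derivative at $t=0$ is $\int_\DD(\partial_vg+g\Div v)\,\mathrm dp=0$. This is~\eqref{eq:ibp}, because $\partial_vg=L^{N+1}\partial_v\phi-(N+1)L^Nw\phi$ on $\DD$.
\end{proof}

\section{Application to quantum state tomography}\label{sec:tomo}

From now on $\DD$ is the set of $d\times d$ density matrices. It is a convex body in the affine space of Hermitian matrices of trace one, which has dimension $n=d^2-1$ and carries the Frobenius norm $\|\cdot\|$ and the associated volume $\mathrm d\rho$. The data are finitely many matrices $Y_\mu\in\DD$, \emph{assumed to span the Hermitian matrices}, and
$$
f(\rho)=\sum_\mu\log\tr{\rho Y_\mu},\qquad
\left.\nabla f\right|_\rho=\sum_\mu\frac{Y_\mu}{\tr{\rho Y_\mu}}.
$$
The function $e^f$ is a polynomial, positive at $I/d$. So $f$ has a finite maximum on $\DD$, reached at some $\brho$. Since $f$ is concave, section~\ref{sec:general} applies with
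$$
u=f(\brho)-f,\qquad L=e^{-u},\qquad \bp=\brho .
$$
For a prior density $\Pz$, the Bayesian mean and variance of a Hermitian matrix $A$ are
$$
I_A(N)=\frac{\av{\tr{\rho A}\,\Pz}}{\av{\Pz}},\qquad
V_A(N)=\frac{\av{\big(\tr{\rho A}-I_A(N)\big)^2\,\Pz}}{\av{\Pz}}.
$$
The proof in~\cite{SR} treats $\Pz$ as a positive analytic function. We only assume that, for some affine function $\ell$,
\begin{equation}\label{eq:prior}
\Pz(\rho)=\ell(\rho)+O(\|\rho-\brho\|^2)\ \text{ near }\brho,\qquad \ell(\brho)>0 .
\end{equation}
This holds whenever $\Pz$ is positive and $C^2$ near $\brho$.

Let $r$ be the rank of $\brho$, $\brho^+$ its Moore--Penrose inverse, $P$ the orthogonal projector on its range, and $Q=I-P$. Put
$$
\blambda=\tr{\brho\left.\nabla f\right|_{\brho}},\qquad
S=\blambda I-\left.\nabla f\right|_{\brho},\qquad
\TT=\{B=B^\dag:\ \tr B=0,\ QBQ=0\}.
$$
The orthogonal projection of a Hermitian matrix $B$ on $\TT$ is
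$$
B_\parallel=B-\frac{\tr{BP}}{\tr P}\,P-QBQ,
$$
since $B_\parallel\in\TT$ while $P$ and $QBQ$ are orthogonal to $\TT$. Throughout, $X$ stands for $\rho-\brho$, and $g=O(u)$ means that $|g|\le Cu$ on all of $\DD$ for a constant $C$.

\begin{lem}\label{lem:growth}
The maximizer $\brho$ is unique, $S\ge0$ and $S\brho=0$. Assume moreover that $\ker S=\ker Q$. If a polynomial $g$ satisfies $g(\brho)=0$ and $\partial_Zg(\brho)=0$ for all $Z\in\TT$, then $g=O(u)$.
\end{lem}

\begin{proof}
By the choice of $\blambda$ we have $\tr{S\brho}=0$. For every $\rho\in\DD$, optimality of $\brho$ gives $0\le\partial_Xu(\brho)=\tr{SX}=\tr{S\rho}$. Hence $S\ge0$, and then $\tr{S\brho}=0$ forces $S\brho=0$.

For $0\le t<1$ we have $0<\tr{(\brho+tX)Y_\mu}\le1$. The second derivative of $t\mapsto u(\brho+tX)$ is therefore at least $\sum_\mu\trr{XY_\mu}\ge2c\|X\|^2$, where $c>0$ because the $Y_\mu$ span. Thus
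$$
u(\rho)\ge\tr{S\rho}+c\|X\|^2 ,
$$
which gives uniqueness and $\|X\|^2=O(u)$.

If $\ker S=\ker Q$, then $S\ge sQ$ for some $s>0$, so $\|Q\rho Q\|\le\tr{Q\rho Q}\le u(\rho)/s$. It follows that $X-X_\parallel=Q\rho Q-\tr{Q\rho Q}P/r$ has norm $O(u)$. By Taylor's formula, $g(\rho)=\partial_{X-X_\parallel}g(\brho)+O(\|X\|^2)=O(u)$.
\end{proof}

In particular $\blambda P=P\left.\nabla f\right|_{\brho}$, so $\blambda$ is the multiplier used in~\cite{SR}.

\begin{thm}[Six and Rouchon]\label{thm:main}
Assume that the $Y_\mu$ span the Hermitian matrices, that $\ker\big(\blambda I-\left.\nabla f\right|_{\brho}\big)=\ker(I-P)$, and that the prior satisfies~\eqref{eq:prior}. Then the operator
$$
\bF(B)=\sum_\mu\frac{\tr{BY_{\mu\parallel}}}{\trr{\brho Y_\mu}}\,Y_{\mu\parallel}+SB\brho^++\brho^+BS
$$
maps $\TT$ to itself and is positive definite there. For every Hermitian $A$, as $N\to\infty$,
$$
I_A(N)=\tr{A\brho}+O(1/N),\qquad
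V_A(N)=\frac{\tr{A_\parallel\,\bF^{-1}(A_\parallel)}}{N}+O(1/N^2).
$$
Moreover, $\TT$ is the tangent space at $\brho$ to the manifold of Hermitian matrices of rank $r$ and trace one, and $-\bF$ is the Hessian at $\brho$ of $f$ restricted to this manifold.
\end{thm}

The idea of the proof is to choose the flow in lemma~\ref{lem:ibp} so that $w$ equals $\tr{AX}$ up to $O(u)$, an error controlled by lemma~\ref{lem:conc}.

\begin{proof}
Since $S=QSQ$ and $\brho^+=P\brho^+P$, the operator $\bF$ takes its values in $\TT$. It is symmetric, and for $B\in\TT\setminus\{0\}$,
$$
\tr{B\,\bF(B)}=\sum_\mu\frac{\trr{BY_\mu}}{\trr{\brho Y_\mu}}+2\tr{BSB\,\brho^+}>0,
$$
because the $Y_\mu$ span, $BSB\ge0$ and $\brho^+\ge0$.

\medskip\noindent\emph{The flow.}
Given $B\in\TT$, set $K=(I-P/2)B\brho^+$. Then
$$
K\brho+\brho K^\dag=BP+PB-PBP=B,\qquad SK=SB\brho^+ .
$$
The maps
$$
\Phi_t(\rho)=\frac{e^{tK}\rho\,e^{tK^\dag}}{\tr{e^{tK}\rho\,e^{tK^\dag}}}
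$$
form a one-parameter group of bijections of $\DD$, to which lemma~\ref{lem:ibp} applies. The generator is the traceless polynomial field
$$
v(\rho)=K\rho+\rho K^\dag-\tau(\rho)\,\rho,\qquad \tau(\rho)=\tr{K\rho+\rho K^\dag},
$$
with $\tau(\brho)=0$ and $v(\brho)=B$. Using $S\brho=\brho S=0$, we find near $\brho$
\begin{align*}
\partial_vu(\rho)&=\tr{S\,v(\rho)}+\tr{\big(\left.\nabla f\right|_{\brho}-\left.\nabla f\right|_{\rho}\big)\,v(\rho)}\\
&=\tr{(SK+K^\dag S)X}-\tau(\rho)\tr{SX}+\sum_\mu\frac{\tr{XY_\mu}\tr{BY_\mu}}{\trr{\brho Y_\mu}}+O(\|X\|^2).
\end{align*}
The term $\tau(\rho)\tr{SX}$ is also $O(\|X\|^2)$. Since $L(\brho)=1$, the polynomial $w=-\partial_vL=L\,\partial_vu$ has the same first-order expansion as $\partial_vu$. Hence
\begin{equation}\label{eq:key}
w(\brho)=0,\qquad \partial_Zw(\brho)=\tr{Z\,\bF(B)}\quad\text{for all }Z\in\TT .
\end{equation}

\medskip\noindent\emph{The mean.}
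Let $a(\rho)=\tr{AX}$ and choose $B=\bF^{-1}(A_\parallel)$. By~\eqref{eq:key}, $a$ and $w$ vanish at $\brho$ and have the same derivatives there along $\TT$. Lemma~\ref{lem:growth} gives
$$
a-w=O(u).
$$
Identity~\eqref{eq:ibp} with $\phi=1$ gives $\av w=O(1/N)$. Hence $\av a=O(1/N)$ by lemma~\ref{lem:conc}. Every polynomial $g$ has the form $g(\brho)+a+O(u)$ for a suitable $A$, again by lemma~\ref{lem:growth}. Therefore
\begin{equation}\label{eq:mean}
\av g=g(\brho)+O(1/N)\qquad\text{for every polynomial }g .
\end{equation}

\medskip\noindent\emph{The variance.}
Now take $\phi=(2a-w)\ell$, with $\ell$ as in~\eqref{eq:prior}. Then
$$
a^2\ell=w\phi+(a-w)^2\ell=w\phi+O(u^2).
$$
We have $\phi(\brho)=0$ and $\partial_v\phi(\brho)=\partial_B\phi(\brho)=\ell(\brho)\tr{A_\parallel B}$. So the polynomial $L(\partial_v\phi+\phi\Div v)$ on the right of~\eqref{eq:ibp} takes the value $\ell(\brho)\tr{A_\parallel B}$ at $\brho$. Applying~\eqref{eq:mean} to it, and lemma~\ref{lem:conc} to the term $O(u^2)$, we get
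\begin{equation}\label{eq:var}
\av{a^2\ell}=\ell(\brho)\tr{A_\parallel B}/N+O(1/N^2).
\end{equation}

\medskip\noindent\emph{The prior.}
Let $\VV$ be a neighbourhood of $\brho$ on which~\eqref{eq:prior} holds. Outside $\VV$ we have $u\ge\epsilon$ for some $\epsilon>0$, whereas $\int_\DD L^N\mathrm d\rho\ge e^{-N\epsilon/2}\operatorname{vol}\{u<\epsilon/2\}$. So $\DD\setminus\VV$ contributes $O(e^{-N\epsilon/2})$ to $\av{a^k\Pz}$ for $k=0,1,2$. Since $\Pz\mathbf 1_\VV=\ell+O(u)$ and $a^2=O(u)$, lemma~\ref{lem:conc}, \eqref{eq:mean} and~\eqref{eq:var} give
$$
\av{\Pz}=\ell(\brho)+O(1/N),\quad
\av{a\Pz}=O(1/N),\quad
\av{a^2\Pz}=\ell(\brho)\tr{A_\parallel B}/N+O(1/N^2).
$$
Both expansions follow, because
$$
I_A(N)=\tr{A\brho}+\frac{\av{a\Pz}}{\av{\Pz}},\qquad
V_A(N)=\frac{\av{a^2\Pz}}{\av{\Pz}}-\left(\frac{\av{a\Pz}}{\av{\Pz}}\right)^2 .
$$

\medskip\noindent\emph{The meaning of $\TT$ and $\bF$.}
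A Hermitian matrix of rank $r$ close to $\brho$ has $r$ positive eigenvalues, so it is non-negative. Along any smooth curve $\rho(t)$ in the manifold with $\rho(0)=\brho$, the matrix $Q\rho(t)Q$ is thus non-negative for small $|t|$ and zero at $t=0$. Its derivative at $0$ vanishes, so $\rho'(0)\in\TT$. Conversely, each $B\in\TT$ is the initial velocity of the curve $\Phi_t(\brho)$ built above, which lies in the manifold. Along this curve $\frac{\mathrm d}{\mathrm dt}f=-w/L$. By~\eqref{eq:key}, the first two derivatives of $f$ at $t=0$ are $0$ and $-\tr{B\,\bF(B)}$. So $\brho$ is a critical point of the restriction of $f$, with Hessian $-\bF$.
\end{proof}

\section{Concluding remark}

The proof works with normalized averages only. It bypasses the expansions of the individual Laplace integrals obtained in~\cite{SR}, and it does not recover them.

A condition such as~\eqref{eq:prior} cannot be replaced by positivity and continuity of the prior. Take $A_\parallel\ne0$, and $\Pz$ proportional to $1+\delta\operatorname{sgn}(a)|a|^{1/2}$ with $\delta>0$ small. By~\eqref{eq:var} with $\ell=1$, $\av{a^2}$ is of exact order $1/N$, while $\av{a^4}=O(1/N^2)$ by lemma~\ref{lem:conc}. H\"older's inequality gives $\av{|a|^{3/2}}\ge\av{a^2}^{5/4}\av{a^4}^{-1/4}\ge c'N^{-3/4}$ for some $c'>0$ and all large $N$. Since $\av a=O(1/N)$, the difference $I_A(N)-\tr{A\brho}$ is then at least of order $N^{-3/4}$.

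\begin{thebibliography}{99}

\bibitem{BH}
N.~Bleistein and R.~A. Handelsman.
\emph{Asymptotic Expansions of Integrals}. Dover, 1986.

\bibitem{BG}
N.~A. Bochkina and P.~J. Green.
The Bernstein--von Mises theorem and nonregular models.
\emph{Ann. Statist.}, 42:1850--1878, 2014. arXiv:1211.3434.

\bibitem{Brunel}
V.-E. Brunel.
Bernstein--von Mises theorem for log-concave posteriors.
arXiv:2602.10256, 2026.

\bibitem{DB}
G.~P. Dehaene and S.~Barthelm\'e.
Bounding errors of Expectation-Propagation.
arXiv:1601.02387, 2016.

\bibitem{FMW}
M.~Fradelizi, M.~Madiman, and L.~Wang.
Optimal concentration of information content for log-concave densities.
In \emph{High Dimensional Probability VII}, pages 45--60. Birkh\"auser, 2016.

\bibitem{Haff}
L.~R. Haff.
An identity for the Wishart distribution with applications.
\emph{J. Multivariate Anal.}, 9:531--544, 1979.

\bibitem{Ievlev}
P.~Ievlev.
Laplace asymptotics near stratified minimum sets.
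arXiv:2608.02626, 2026.

\bibitem{RHKL}
J.~\v{R}eh\'a\v{c}ek, Z.~Hradil, E.~Knill, and A.~I. Lvovsky.
Diluted maximum-likelihood algorithm for quantum tomography.
\emph{Phys. Rev. A}, 75:042108, 2007.

\bibitem{SixPRA}
P.~Six, Ph.~Campagne-Ibarcq, I.~Dotsenko, A.~Sarlette, B.~Huard, and P.~Rouchon.
Quantum state tomography with noninstantaneous measurements, imperfections, and decoherence.
\emph{Phys. Rev. A}, 93:012109, 2016. arXiv:1510.01726.

\bibitem{SR}
P.~Six and P.~Rouchon.
Asymptotic expansions of Laplace integrals for quantum state tomography.
arXiv:1607.00948, 2016.

\bibitem{Stein}
C.~M. Stein.
Estimation of the mean of a multivariate normal distribution.
\emph{Ann. Statist.}, 9:1135--1151, 1981.

\bibitem{Weng}
R.~C. Weng.
A Bayesian Edgeworth expansion by Stein's identity.
\emph{Bayesian Anal.}, 5:741--763, 2010.

\bibitem{Woodroofe}
M.~Woodroofe.
Integrable expansions for posterior distributions for one-parameter exponential families.
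\emph{Statist. Sinica}, 2:91--111, 1992.

\end{thebibliography}

\end{document}
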